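# The Convergence Curve of the Eirola–Nevanlinna Method for a Given Eigenvalue Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Eirola–Nevanlinna (EN) method does not minimize the residual over a Krylov subspace. Experiments show superlinear convergence, preceded for some scalings by a large hump in the residual norm. We determine such convergence curves asymptotically, in exact arithmetic, for the initial approximate inverse $\rho I$, $\rho>0$. The matrices are symmetric positive definite of order $n\to\infty$, their eigenvalues are separated and have a positive limit density on an interval, and almost no eigencomponent of the initial residual is exponentially small. If $1/\rho$ is not an interior point of the interval, then for every $t<1$ the $n$th root of the relative residual after $tn$ steps has a limit, given by a constrained energy problem. It is the same as for $tn$ Richardson steps followed by $tn$ GMRES steps. For interior $1/\rho$ this holds under an additional condition, and it can fail otherwise. For equidistant eigenvalues we obtain formulas for the position and the height of the hump.

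## INTRODUCTION

This paper concerns the EN method (Eirola and Nevanlinna, 1989) and its relation to GMRES (Saad and Schultz, 1986). Vuik and Van der Vorst (1992) applied EN to a matrix with eigenvalues approximately $1,2,\ldots,100$. For one scaling it converged superlinearly in 40 steps. For another the residual grew during 59 steps, by twelve orders of magnitude, and then decreased. We ask whether such numbers can be computed from the distribution of the eigenvalues.

For conjugate gradients this question was answered by Beckermann and Kuijlaars (2001, 2002), using the constrained energy problem of Rakhmanov (1996) and Dragnev and Saff (1997); see also Kuijlaars (2000). Later work gives bounds for a single matrix (Beckermann and Helart, 2017) and treats rational Krylov spaces (Beckermann and Güttel, 2012). These results start from an extremal property over a known space of functions. The search space of EN depends nonlinearly on the data, and no such property is available. Bounds for flexible methods, such as those of Güttel and Nyman (2026), do not involve the eigenvalue distribution.

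In Section 1 we describe EN and derive two estimates which replace the extremal property. Section 2 contains the assumptions and the main result, which gives the limiting convergence curve for symmetric positive definite matrices, subject to a condition on the scaling. The proof is given in Section 3. In Section 4 we compute the curve for equidistant eigenvalues and compare it with the experiments mentioned above.

## 1. THE EN METHOD

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with spectrum in $[a,b]$, where $0\le a<b$. We take $H_0=\rho I$ with $\rho>0$, and write $s=1/\rho$. Let $Q_k$ be the orthogonal projection onto $\{c_0,\ldots,c_{k-1}\}^\perp$, with $Q_0=I$. In the form EN2 of Vuik and Van der Vorst (1992), the residuals are generated by

$$\xi_k=Q_k(I-\rho A)r_k,\qquad c_k=\pm\frac{Q_kA\xi_k}{\|Q_kA\xi_k\|},\qquad r_{k+1}=Q_{k+1}\xi_k. \tag{1.1}$$

Norms are Euclidean, and the signs are immaterial. The method terminates if $\xi_k=0$.

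Let $A_k$ be the restriction of $Q_kA$ to the range of $Q_k$. We define

$$w_k=Q_{k+1}Ac_k,\qquad \beta_k=\|(A_{k+1}-s)w_k\|,\qquad y_k(z)=(z-A_k)^{-1}c_k,$$

$$G_k(z)=c_k^Ty_k(z)=\frac{\det(z-A_{k+1})}{\det(z-A_k)},\qquad f_k(z)=\prod_{j<k}\frac{\beta_jG_j(z)}{z-s}.$$

Block elimination gives

$$y_k=G_k\,\bigl(c_k+(z-A_{k+1})^{-1}w_k\bigr). \tag{1.2}$$

**LEMMA 1.1.** *With suitable signs in (1.1),*

$$\beta_kc_{k+1}=(A_{k+1}-s)w_k,\qquad A_k\xi_k=\|A\xi_0\|\,f_k(0)\,c_k .$$

*Moreover, $\xi_{k+1}=0$ if and only if $\beta_k=0$.*

*Proof.* Suppose $A_k\xi_k=\eta c_k$ with $\eta\neq0$. Then $\xi_k=-\eta y_k(0)$, and (1.2) gives $A_{k+1}r_{k+1}=\eta G_k(0)w_k$. Since $\xi_{k+1}=-s^{-1}(A_{k+1}-s)r_{k+1}$, we obtain $A_{k+1}\xi_{k+1}=-s^{-1}\eta G_k(0)(A_{k+1}-s)w_k$. The lemma follows by induction. ■

The functions $f_k$ have zeros and poles in $[a,b]$. The next lemma shows that certain running maxima nevertheless behave like norms of polynomials. Put $\Omega=\mathbb C\setminus([a,b]\cup\{s\})$.

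**LEMMA 1.2.** *Let $c_0,\ldots,c_k$ be defined. There is a vector $\pi=(\pi_0,\ldots,\pi_k)^T$ of polynomials with $\deg\pi_j\le2j$ and $\pi_j(A)c_0=c_j$, and a vector $\chi$ of polynomials of degree at most $k$ in $1/(z-s)$, such that*

$$\log\|\pi\|=\max_{j\le k}\log|1/f_j|+O(\log n), \tag{1.3}$$

$$\log\|\chi\|=\max_{j\le k}\log|f_k/f_j|+O(\log n) \tag{1.4}$$

*on every compact subset of $\Omega$. The constants depend only on that subset and on $a,b$.*

*Proof.* Let $C=[c_0,\ldots,c_k]$ and $Y=[y_0,\ldots,y_k]$. Since $Q_j(z-A)y_j=c_j$, we have $(z-A)Y=CM$ with $M$ unit upper triangular. The matrix $Y^TC$ is also upper triangular, and $Y^T(z-A)Y$ is symmetric. Hence

$$Y^T(z-A)Y=Y^TCM=\operatorname{diag}(G_0,\ldots,G_k). \tag{1.5}$$

On a compact subset of $\Omega$, $\|y_j\|$ is bounded. So is $1/|G_j|$, because $G_j(z)$ lies in the convex hull of $\{1/(z-x):a\le x\le b\}$. Thus $\|M\|$ and $\|M^{-1}\|$ are $O(\sqrt n)$. From (1.2) and Lemma 1.1 we also have

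$$(z-s)c_j+w_j=\frac{z-s}{G_j}\,y_j-\beta_jy_{j+1}. \tag{1.6}$$

Define $\pi_0=1$ and

$$\Lambda_j(x)=\sum_{i\le j}\pi_i(z)\,c_i^T(z-A)x,\qquad \beta_j\pi_{j+1}=(z-s)\Lambda_j(c_j)+\Lambda_j(w_j).$$

By induction, the polynomials $\Lambda_j(c_j)$ and $\Lambda_j(w_j)$, evaluated at $A$ and applied to $c_0$, give $w_j$ and $-(I-Q_{j+1})Aw_j$. Hence $\pi_{j+1}(A)c_0=c_{j+1}$. By (1.6),

$$\Lambda_{j+1}(y_{j+1})=\pi_{j+1}+\Lambda_j(y_{j+1})=\frac{z-s}{\beta_jG_j}\Lambda_j(y_j). \tag{1.7}$$

Therefore $(\pi^TM)_j=\Lambda_j(y_j)=1/f_j$, which proves (1.3).

Next let $N=I+(z-s)^{-1}C^T[w_0,\ldots,w_k]$, and let $\chi^T$ be the last row of $N^{-1}$. As $N$ is unit lower triangular, $\chi$ has the required form. From $M^TC^T=Y^T(z-A)$, (1.5), and (1.6), the matrix $Z=M^TN$ is unit lower bidiagonal, with subdiagonal entries $-\beta_jG_{j+1}/(z-s)$. The last row of $Z^{-1}$ has entries $G_kf_k/(G_jf_j)$. Since $N^{-1}=Z^{-1}M^T$, this proves (1.4). ■

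**REMARK 1.3.** The lemma also applies with $(A_i,c_i)$ in place of $(A,c_0)$. Furthermore, in defining $c_k,y_k,\pi_k,f_k$ we may replace the last number $\beta_{k-1}$, even if it is zero, by any larger number. Then $\|\pi_k(A)c_0\|=\|c_k\|\le1$. The second equality in (1.7) still gives $\pi_k=1/f_k-\Lambda_{k-1}(y_k)$, so (1.3) remains true.

## 2. THE LIMITING CONVERGENCE CURVE

For a measure $\mu$ we write $V^\mu(z)=-\int\log|z-x|\,d\mu(x)$ and $\mathcal E(\mu)=\int V^\mu d\mu$. We put $q(z)=-\log|z-s|$, and normalize the Laplacian by $\Delta\log|z|=\delta_0$. Standard facts about subharmonic functions can be found in Ransford (1995).

We fix $a,b,\rho$ and consider a sequence of problems of order $n\to\infty$ with the following properties.

**(A1)** The eigenvalues $\lambda_1<\cdots<\lambda_n$ of $A$ satisfy $n^{-1}\sum\delta_{\lambda_i}\to\sigma$ weakly. The measure $\sigma$ has a positive continuous density on $(a,b)$, and $V^\sigma$ is finite and continuous.

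**(A2)** With $\lambda_0=0$,

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_{0\le i\le n}\ \frac1n\sum_{j:\ 0<|\lambda_j-\lambda_i|<\delta}\log\frac1{|\lambda_j-\lambda_i|}=0 .$$

**(A3)** In an orthonormal eigenbasis, all but $o(n)$ components of $r_0/\|r_0\|$ have modulus at least $e^{-o(n)}$.

Assumptions of this type are usual in the theory for conjugate gradients. We record three consequences.

First, by Dini's theorem, truncation of the logarithmic kernel changes $V^\mu$ by an amount which is uniformly small over all $0\le\mu\le\sigma$. Hence these potentials are equicontinuous, and they converge locally uniformly when the measures converge weakly.

Second, let $X$ be a set of eigenvalues with limit distribution $\mu$, that is, $n^{-1}\sum_X\delta_\lambda\to\mu$. Put $P_X(z)=\prod_X(z-\lambda)$. Truncation and (A2) give

$$\tfrac1n\log|P_X'(\lambda)|=-V^\mu(\lambda)+o(1)\quad(\lambda\in X),\qquad \tfrac1n\log|P_X(z)|\le-V^\mu(z)+o(1), \tag{2.1}$$

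uniformly on bounded sets, with equality in the second relation at $z=0$.

Third, (A1) and (A3) imply that $\|A\xi_0\|=e^{o(n)}\|r_0\|$, and that all but $o(n)$ components of $c_0$ have modulus at least $e^{-o(n)}$. We call the corresponding eigenvalues *good*. Since $\|\pi_j(A)c_0\|\le1$,

$$\|\pi(\lambda)\|\le e^{o(n)}\quad\text{at the good eigenvalues.} \tag{2.2}$$

For $0<t<1$ let $\mu_t$ minimize $\mathcal E(\mu)+2t\int q\,d\mu$ among the measures $0\le\mu\le\sigma$ of mass $t$ (cf. Dragnev and Saff, 1997). The minimizer exists by compactness, and is unique by strict convexity. Moving mass from $\operatorname{supp}\mu_t$ to $\operatorname{supp}(\sigma-\mu_t)$ shows that, for some constant $\ell^*(t)$, the function

$$U_t=V^{\mu_t}+tq+\ell^*(t)$$

satisfies

$$U_t\le0\ \text{ on }\operatorname{supp}\mu_t,\qquad U_t\ge0\ \text{ on }\operatorname{supp}(\sigma-\mu_t). \tag{2.3}$$

By convexity, (2.3) characterizes $\mu_t$. The two supports cover $[a,b]$, so they have a common point. There $U_t=0$, and this determines $\ell^*(t)$. Put $\mu_0=0$, $\ell^*(0)=0$, and $U_0=0$. Passing to limits in (2.3) shows that $\mu_t$ and $\ell^*(t)$ are continuous on $[0,1)$.

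**THEOREM 2.1.** *Assume (A1)–(A3). Let $0<T<1$, and suppose that*

$$U_T>0\ \text{ on }[a,b]\cap(-\infty,s]\qquad\text{or}\qquad U_T>0\ \text{ on }[a,b]\cap[s,\infty). \tag{2.4}$$

*If $k/n\to t\in[0,T]$, then*

$$\lim_{n\to\infty}\frac1n\log\frac{\|r_k\|}{\|r_0\|}=U_t(0),$$

*and the eigenvalues of $A_k$ have limit distribution $\sigma-\mu_t$.*

Since $U_T(s)=+\infty$, condition (2.4) holds for every $T$ if $s\notin(a,b)$. We shall see in Section 4 that it also covers the hump.

The following comparison lemma is used in the proof. It also shows that the mean reduction factor $\exp(U_t(0)/t)$ is nonincreasing in $t$.

**LEMMA 2.2.** *Let $\mu\ge0$ be a measure on $[a,b]$ with mass $t\in(0,1)$ and continuous potential, and let $v=V^\mu+tq+\ell$. If $\mu\ge\sigma$ on $\{v<0\}$, then $v\ge U_t$. In particular, $U_\tau/\tau\ge U_t/t$ for $0<\tau<t$.*

*Proof.* The function $d=U_t-v$ is bounded and continuous, and $\Delta d=\mu-\mu_t$. Where $d>0$, either $v<0$ or $U_t>0$. In both cases $\mu\ge\mu_t$ locally. So $d^+$ is a bounded subharmonic function, hence constant. If the constant were positive, then $\mu=\mu_t$, and $v<0$ at a common point of the supports in (2.3). Then $\mu_t=\sigma$ near that point, which is impossible. For the last assertion take $v=(t/\tau)U_\tau$. ■

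The limit in Theorem 2.1 has a simple interpretation. Let $\hat r_k$ be the residual after $k$ Richardson steps followed by $k$ GMRES steps, a scheme of the kind studied by Sidi and Shapira (1998). Thus $\|\hat r_k\|$ is the minimum of $\|(I-\rho A)^kp(A)r_0\|$ over $\deg p\le k$, $p(0)=1$.

**PROPOSITION 2.3.** *Assume (A1)–(A3), and let $k/n\to t\in(0,1)$. Then $n^{-1}\log(\|\hat r_k\|/\|r_0\|)\to U_t(0)$.*

*Proof.* This is the usual argument; cf. Beckermann and Kuijlaars (2002). Let $\varepsilon>0$. Choose a set $X$ of $k$ eigenvalues, with limit distribution $\mu_t$, which contains all those where $U_t\le-\varepsilon$. By (2.1), $p=P_X/P_X(0)$ gives the upper bound $U_t(0)+\varepsilon$.

Next choose $k+1$ good eigenvalues in $\{U_t<\varepsilon\}$ with limit distribution $\mu_t$. Lagrange's formula for $p(0)=1$ and (2.1) show that at one of them $n^{-1}\log|(1-\rho\lambda)^kp(\lambda)|\ge U_t(0)-\varepsilon-o(1)$. This gives the lower bound. ■

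Proposition 2.3 does not need (2.4). For EN the condition cannot simply be omitted.

**EXAMPLE 1.** Let $n$ be even, $A=\operatorname{diag}(i/(n+1))$, $\rho=2$, and $A(I-2A)r_0=(1,\ldots,1)^T$. Then (A1)–(A3) hold. The matrix $J$ which reverses the coordinates anticommutes with $A-s$, and $Jc_0=c_0$. By Lemma 1.1 and induction, $Jc_k=c_k$ for all $k$. So there are at most $n/2$ vectors $c_k$, and EN terminates within $n/2+1$ steps. However, $U_t(0)$ is finite for all $t<1$.

## 3. PROOF OF THE MAIN THEOREM

By Lemma 1.1 we have to find the limit of $v_{n,k}=n^{-1}\log|f_k|$. Up to the last paragraph of this section we use only the recurrence for $c_k$, and not the positivity of $A$. The recurrence is unchanged when $(A,s)$ is replaced by $(-A,-s)$. We may therefore assume the first alternative in (2.4). In particular, $s<b$.

### 3.1. *Passage to the Limit*

Let $n\theta_{n,k}(x)$ be the number of eigenvalues $\le x$ of $A$ minus that of $A_k$. Interlacing gives

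$$0\le\theta_{n,k}-\theta_{n,j}\le(k-j)/n\qquad(j\le k). \tag{3.1}$$

With $\ell_{n,k}=n^{-1}\sum_{j<k}\log\beta_j$, integration by parts gives

$$v_{n,k}(z)=\ell_{n,k}-\frac kn\log|(z-s)(z-b)|+\operatorname{Re}\int_a^b\frac{\theta_{n,k}(x)}{x-z}\,dx. \tag{3.2}$$

If the method terminates, we continue with arbitrary orthonormal vectors $c_k$ and put $\ell_{n,k}=-\infty$.

The $\beta_j$ are bounded, so $\ell_{n,k}-\gamma k/n$ is nonincreasing in $k$ for some constant $\gamma$. By Helly's theorem and (3.1), every sequence of orders $n$ has a subsequence with the following properties. Whenever $k/n\to t$, we have $\theta_{n,k}\to\theta_t$ weak-$*$ in $L^\infty$, and the limit points of $\ell_{n,k}$ lie in $[\ell(t),\ell(t-)]$. Here $\ell(t)-\gamma t$ is nonincreasing and right continuous, the value $-\infty$ is allowed, and $\ell(0-)=0$.

We fix such a subsequence and define $v_t$ by (3.2), with $\ell(t),t,\theta_t$ in place of $\ell_{n,k},k/n,\theta_{n,k}$. The distributional derivative $\nu_t=\theta_t'$ is a signed measure. The eigenvalues of $A_k$ have limit distribution $\sigma-\nu_t$, and $\Delta(v_t-tq)=-\nu_t$. We shall prove that $v_t=U_t$.

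Call $t$ *regular* if $\ell(t)=\ell(t-)>-\infty$. Call a function on $\Omega$ *extendable* if it is the restriction of a subharmonic function on $\mathbb C$. This property is preserved by locally uniform limits on $\Omega$: the extensions are locally bounded above, by the maximum principle, and so they converge in $L^1_{\rm loc}(\mathbb C)$.

For regular $\tau<t$ put

$$B_{\tau,t}=\sup_{\tau\le t'\le t}(v_\tau-v_{t'}),\qquad D_{\tau,t}=\sup_{\tau\le t'\le t}(v_t-v_{t'}).$$

Lemma 1.2 and Remark 1.3 show that

$$B_{\tau,t}\ \text{ and }\ D_{\tau,t}-(t-\tau)q\ \text{ are extendable.} \tag{3.3}$$

In Sections 3.2–3.4 we assume that $0$ is regular, and we consider only times at which $\ell$ is finite.

### 3.2. *The Derivative with Respect to t*

Let $\mathcal F$ be the class of functions $u=\operatorname{Re}F$ on $\Omega$ with

$$F(z)=\ell-\log(z-s)-\log(z-b)+\int_a^b\frac{\theta(x)}{x-z}\,dx,\qquad \ell\in\mathbb R,\quad 0\le\theta\le1 .$$

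We extend $\theta$ by $0$ to the left of $a$ and by $1$ to the right of $b$.

For almost every $t$, the derivative $\ell'(t)$ and the weak-$*$ derivative $\dot\theta_t$ exist. Then $(v_{t+h}-v_t)/h$ converges locally uniformly on $\Omega$ to a function $\dot v_t\in\mathcal F$. Since the singular part of $\ell$ is nonincreasing,

$$\theta_t=\int_0^t\dot\theta_\tau\,d\tau,\qquad v_t\le\int_0^t\dot v_\tau\,d\tau. \tag{3.4}$$

With $u=\dot v_t$ and $u^\pm=\max(\pm u,0)$, we have $B_{t,t+h}/h\to u^-$ and $D_{t,t+h}/h\to u^+$. So by (3.3),

$$u^-\ \text{ and }\ u^+-q\ \text{ are extendable.} \tag{3.5}$$

We shall compare $u$ with the extremal function for incomplete polynomials (Saff and Totik, 1997, Section VI.1). Put $\alpha=s+(b-s)/4$, $S=[\alpha,b]$, and

$$\Phi(z)=-\operatorname{Re}\int_\alpha^z\frac2{\zeta-s}\sqrt{\frac{\zeta-\alpha}{\zeta-b}}\;d\zeta .$$

Up to a constant, $\Phi-q$ is the potential of the probability measure on $S$ with density $\frac{2}{\pi(x-s)}\sqrt{(x-\alpha)/(b-x)}$. Thus $\Phi\in\mathcal F$. Also $\Phi=0$ on $S$, and $\Phi>0$ on $[s,\alpha)$.

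By (2.4), $\operatorname{supp}\mu_T\subset[s,b]$. The bounded function $U_T-T\Phi$ is nonpositive on that support and subharmonic elsewhere, so $U_T\le T\Phi$. Hence

$$\Phi>0\quad\text{on }[a,\alpha). \tag{3.6}$$

**LEMMA 3.1.** *Let $u\in\mathcal F$ satisfy (3.5).*

(i) *If $\theta=0$ on $(-\infty,x_1)$ for some $x_1>s$, then $\theta$ is nondecreasing.*

(ii) *If $s\ge a$, then $u\le\Phi$.*

*Proof.* Let $W$ be the subharmonic extension of $u^+-q$. Since $W=\log|z-s|$ for large $z$, the measure $\Delta W$ has mass $1$.

(i) Consider $F$ in the upper half plane, with principal logarithms. Its boundary behavior is as follows:

- as $z\to x<s$, $\operatorname{Im}F\to-2\pi$;
- as $z\to x>s$, $\liminf\operatorname{Im}F\ge-\pi$;
- as $z\to s$ or $z\to\infty$, $|\operatorname{Re}F|\to\infty$.

So the image of $F$ meets the strip $-2\pi<\operatorname{Im}\zeta<-\pi$ in a set which is both open and relatively closed. This set is not empty, because $\operatorname{Im}F+2\arg z\to0$ at infinity. Hence it is the whole strip.

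In particular, $F$ maps the curve $\{u=0\}$ onto a set containing a segment of length $\pi$. In the upper half plane, $\Delta W$ is the measure $|F'||dz|/(2\pi)$ on that curve, so it has mass at least $1/2$. The same holds in the lower half plane. Consequently $\Delta W$ has no mass on $\mathbb R$. Restricting $-\theta'=\Delta(u-q)=\Delta W-\Delta u^-$ to $\mathbb R$ gives $\theta'\ge0$.

(ii) The function $d=u-\Phi$ is harmonic outside $[a,b]$, including at infinity. The function $u^+-\Phi=W-(\Phi-q)$ is extendable. Let $\varepsilon>0$. By (3.6), $\Phi>-\varepsilon$ near $[a,b]$, and there $\max(d,\varepsilon)=\max(u^+-\Phi,\varepsilon)$. So $\max(d,\varepsilon)$ is extendable and bounded above, hence constant. Thus either $d\le0$, or $d$ is a positive constant. In the second case $W=\Phi-q+d$ near $S$, which is not subharmonic. ■

### 3.3. *Identification of the Limit*

We first show that the eigenvalues have been used up wherever the polynomials $\pi$ are exponentially large. The second half of the proof adapts a familiar argument for discrete orthogonal polynomials.

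**LEMMA 3.2.** *Let $0\le\nu\le\sigma$. Let $\mathcal V$ be a family of functions $V^{\nu'}+\nu'(\mathbb R)q+\ell$ with $0\le\nu'\le\nu$ and with bounded constants $\ell$. Suppose that vectors $\pi$ as in Lemma 1.2, possibly with $\beta_{k-1}$ enlarged, satisfy*

$$n^{-1}\log\|\pi\|\to B=\sup_{v\in\mathcal V}(-v)$$

*locally uniformly on $\Omega$. Then $\Delta B\le\nu$ on $\mathbb R\setminus\{s\}$, and $\nu=\sigma$ on $\{B>0\}$.*

*Proof.* Away from $s$, the function $B$ is continuous and subharmonic. The function $D=B+V^\nu+\nu(\mathbb R)q$ is a supremum of potentials of positive measures on $\mathbb R$, plus constants. Hence $D(x\pm ih)\le D(x)$. Let $\varphi\ge0$ be a test function on $\mathbb R\setminus\{s\}$. Testing $\Delta D$ against $\varphi(x)(1-|y|/h)^+$ gives

$$\int_{\mathbb R}\varphi\;d(\Delta D)=\lim_{h\downarrow0}\frac1{\pi h}\int\varphi(x)\,\bigl(D(x+ih)-D(x)\bigr)\,dx\le0 .$$

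This is the first assertion.

Now let $x\ne s$ be real, with $B(x)>2\varepsilon>0$. Take a disk about $x$, of diameter less than $1$, on which $B>2\varepsilon$. Let $X$ be the set of good eigenvalues in it. By (A2), if the disk is small enough, then $|P_X'|\ge e^{-\varepsilon n}$ on $X$ for large $n$. By (2.2), the Lagrange interpolant $L$ of $\pi$ on $X$ satisfies $\|L\|\le e^{\varepsilon n+o(n)}$ in the disk.

So $n^{-1}\log\|\pi-L\|\to B$ off the real axis, and therefore in $L^1_{\rm loc}$ of the disk. Since $\pi-L$ vanishes on $X$, we obtain $\Delta B\ge\sigma$ there. Thus $\sigma\le\nu\le\sigma$ near $x$. ■

**LEMMA 3.3.** *Let $t_1<1$ and $x_1>s$. If $\theta_t=0$ on $(-\infty,x_1)$ for all $t<t_1$, then $v_t=U_t$ and $\nu_t=\mu_t$ for $t<t_1$, and these measures increase with $t$.*

*Proof.* By Lemma 3.1(i) and (3.4), $\nu_t$ is a positive measure on $[x_1,b]$ of mass $t$, increasing with $t$. Also $\nu_t\le\sigma$, and $v_t=V^{\nu_t}+tq+\ell(t)$. Apply Lemma 3.2 to $B_{0,t'}$ for regular $t'\downarrow t$. It gives $\nu_t=\sigma$ on $\{v_t<0\}$, so by Lemma 2.2,

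$$v_t\ge U_t. \tag{3.7}$$

For regular $t$, the function $D_{0,t}-tq=B_{0,t}+V^{\nu_t}+\ell(t)$ is subharmonic by (3.3). Together with Lemma 3.2 this gives

$$\nu_t=\Delta B_{0,t}\quad\text{on }\mathbb R\setminus\{s\}.$$

Since $B_{0,t}\ge0$, it does not change with $t$ on an open set, as long as $v_t$ stays positive there. So neither does $\nu_t$. Now $v_t$ is right continuous in $t$, uniformly near $[x_1,b]$, and $\nu_t$ is continuous in total variation. Hence for every $t$ and $\varepsilon>0$,

$$\nu_{t+h}-\nu_t\ \text{ is carried by }\{v_t\le\varepsilon\}\ \text{ for small }h>0. \tag{3.8}$$

We now compare energies. For probability measures put $\mathcal J(p)=\mathcal E(p)+2\int q\,dp$. Then

$$\mathcal J(p')-\mathcal J(p)=2\int(V^p+q)\,d(p'-p)+\mathcal E(p'-p),\qquad \mathcal E(p'-p)\ge0. \tag{3.9}$$

Let $j(t)=\mathcal J(\nu_t/t)$ and $j^*(t)=\mathcal J(\mu_t/t)$. These functions are continuous for $t>0$, and $j\ge j^*$.

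Take $p=\nu_t/t$ and $p'=\nu_{t+h}/(t+h)$. The difference has total variation $O(h)$, and its potential is uniformly $o(1)$. So its energy is $o(h)$. By (3.8) and (3.9),

$$j(t+h)-j(t)\le-\frac{2h}{t^3}\int v_t\,d\nu_t+o(h).$$

By (2.3), $\int U_t\,d\mu_{t+h}\ge-\int U_t^-\,d\sigma=\int U_t\,d\mu_t$. So (3.9) also gives

$$j^*(t+h)-j^*(t)\ge-\frac{2h}{t^3}\int U_t\,d\mu_t+o(h).$$

Finally, by (3.7) and (3.9),

$$\int v_t\,d\nu_t-\int U_t\,d\mu_t\ \ge\ \int v_t\,d(\nu_t-\mu_t)\ \ge\ \frac{t^2}2\,\bigl(j(t)-j^*(t)\bigr).$$

The last three displays show that the upper right derivative of $t(j-j^*)$ is nonpositive everywhere. So this nonnegative function is nonincreasing. As $t\to0$, we have $tj(t)=\mathcal E(\nu_t)/t+2\int q\,d\nu_t\to0$, while $j^*$ is bounded below. Therefore $j=j^*$, and $\nu_t=\mu_t$.

It follows that $v_t-U_t$ is a nonnegative constant. The nonzero measure $\nu_{t+h}-\nu_t\le\sigma-\mu_t$ is carried by points at which $U_t\ge0$ and $v_t\le\varepsilon$. So the constant is zero. ■

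### 3.4. *The Eigenvalues to the Left of s*

If $s<a$, the hypothesis of Lemma 3.3 holds with $x_1=a$. In this subsection we assume $s\ge a$. By a *rectangle* we mean a set $\mathcal R=[x_0,x_1]\times[-\eta,\eta]$ with $x_0<a$, $s<x_1$, and $\eta>0$.

**LEMMA 3.4.** *Let $t$ be regular. If $v_\tau\ge0$ on $\partial\mathcal R\setminus\{x_1\}$ for all $\tau\le t$, then $\theta_\tau=0$ on $(-\infty,x_1)$ for all $\tau\le t$.*

*Proof.* The subharmonic function $B_{0,t}$ vanishes on $\partial\mathcal R$, except possibly at one point. By the maximum principle it vanishes on $\mathcal R\cap\Omega$. There $D_{0,t}=v_t$, so by (3.3), $\theta_t'\le0$ on $(x_0,x_1)$. But $\theta_t$ vanishes to the left of $a$, and $0\le\theta_\tau\le\theta_t$. ■

**LEMMA 3.5.** *There is a rectangle such that $v_t\ge0$ on $\partial\mathcal R\setminus\{x_1\}$ for all sufficiently small $t$.*

*Proof.* Let $K\subset(a,b)$ be a compact interval, and let $g_K$ be its Green function with pole at infinity. Let $p$ be the average of the equilibrium measures of $K+[-h,h]$ over $0<h<h_0$, with $h_0$ small. Then $p$ has a bounded density with compact support in $(a,b)$, and $V^p(x)-V^p(z)\le g_K(z)$ for all $x,z$.

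For small $t$ we have $2tp\le\sigma/2$. So for $k/n\to t$ we can choose $2k+1$ good eigenvalues with limit distribution $2tp$. Lagrange interpolation of $\pi$ at these points, with (2.1) and (2.2), gives $B_{0,t}\le2tg_K$ for regular $t$. Using right continuity, Lemma 3.1(ii), and (3.4), we obtain

$$-2g_K\le v_t/t\le\Phi\qquad\text{for small }t. \tag{3.10}$$

We claim that $v_t/t\to\Phi$ locally uniformly on $\Omega$ as $t\to0$. By (3.10) this family is precompact. Let $u\in\mathcal F$ be a limit point, with associated function $\theta$. As $K$ is arbitrary, $-2g_{[a,b]}\le u\le\Phi$. So $d=\Phi-u$ is nonnegative, is harmonic outside $[a,b]$ including at infinity, and tends to $0$ on $S$. Write $d=d_1+d_2$, where

$$d_1(z)=\operatorname{Re}\int_a^\alpha\frac{\theta(x)}{z-x}\,dx .$$

Then $d_2$ is the real part of a function which is analytic outside $S$ and has bounded imaginary part. Such a function belongs to the Hardy space $H^2$, so $d_2$ is the Poisson integral of its boundary values. These equal $-d_1\le0$. Thus $d(\infty)=d_2(\infty)\le0$, and $d=0$. This proves the claim.

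Fix $x_1\in(s,\alpha)$, and take $K$ with $x_1$ in its interior. By (3.6) we can choose $x_0$ and $\eta$ such that $\Phi>0$ on $\mathcal R$ and

$$\Phi(x_1+i\eta)/\eta>\sup_{y>0}\,2g_K(x_1+iy)/y .$$

For small $t$, the claim gives $v_t>0$ on the left, upper, and lower sides of $\mathcal R$. The function $v_t/t+2g_K$ is nonnegative and harmonic in the upper half plane. By its Poisson representation, its quotient by $y$ is nonincreasing along vertical lines. Hence, for $0<y\le\eta$ and small $t$,

$$\frac{v_t(x_1\pm iy)}t\ge\frac y\eta\,\frac{v_t(x_1+i\eta)}t-2g_K(x_1+iy)\ge0.\qquad\blacksquare$$

### 3.5. *Completion of the Proof*

Let $[0,t_0)$ be the largest interval, possibly empty, on which $v_t=U_t$ and $\mu_t$ increases with $t$. Suppose that $t_0\le T$. By continuity, $\nu_{t_0}=\mu_{t_0}$ and $\ell(t_0-)=\ell^*(t_0)$.

We first show that $t_0$ is regular. Otherwise $\ell(t_0)<\ell^*(t_0)-\delta$ for some $\delta>0$. Let $k$ be the first index with $\ell_{n,k}\le\ell^*(k/n)-\delta$. Then $k/n\to t_0$. Enlarge $\beta_{k-1}$, as in Remark 1.3, so that equality holds. By (1.3),

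$$n^{-1}\log\|\pi\|\to\max\Bigl(\sup_{\tau\le t_0}(-U_\tau),\ \delta-U_{t_0}\Bigr).$$

Lemma 3.2 gives $\mu_{t_0}=\sigma$ on $\{U_{t_0}<\delta\}$. This is impossible, since $U_{t_0}$ vanishes at some point of $\operatorname{supp}(\sigma-\mu_{t_0})$.

Thus $0$ and $t_0$ are regular, and $\ell$ is finite slightly beyond $t_0$. We check the hypothesis of Lemma 3.3 for some $t_1>t_0$.

- If $s<a$, it holds automatically.
- If $s\ge a$ and $t_0=0$, it follows from Lemmas 3.4 and 3.5.
- If $s\ge a$ and $t_0>0$, then (2.4) and Lemma 2.2 give a rectangle on which $U_{t_0}\ge\varepsilon>0$ and $U_\tau\ge0$ for $\tau\le t_0$. For regular $t$ slightly larger than $t_0$, we have $B_{t_0,t}\le\varepsilon$ on a large circle, and by (3.3) also inside it. So $v_\tau\ge U_{t_0}-\varepsilon\ge0$ on $\mathcal R\cap\Omega$ for $t_0\le\tau\le t$, and Lemma 3.4 applies.

Lemma 3.3 now contradicts the choice of $t_0$. Hence $t_0>T$. The subsequence was arbitrary. So whenever $k/n\to t\le T$, we have $\ell_{n,k}\to\ell^*(t)$, and the eigenvalues of $A_k$ have limit distribution $\sigma-\mu_t$.

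We return to the positive definite matrix $A$. By interlacing, the sum of $\log^+(\delta/\lambda)$ over the spectrum of $A_k$ is at most the same sum for $A$. Together with (A2) for $i=0$, this gives $v_{n,k}(0)\to U_t(0)$, also when $a=0$. Assumption (A2) also gives $\lambda_1=e^{o(n)}$. So Lemma 1.1 yields $n^{-1}\log(\|\xi_k\|/\|r_0\|)\to U_t(0)$. The inequalities

$$\|\xi_k\|/(1+\rho b)\le\|r_k\|\le\|\xi_{k-1}\|\qquad(k\ge1)$$

complete the proof of Theorem 2.1. ■

## 4. EQUIDISTANT EIGENVALUES

### 4.1. *Explicit Formulas*

Let $\lambda_i=i/n$. Then (A1) and (A2) hold, and $\sigma$ is Lebesgue measure on $[0,1]$. For $0\le s<1$ and a parameter $\phi>0$, put

$$\kappa=\frac{\sinh\phi}\phi,\qquad e^\psi=\kappa+\sqrt{\kappa^2+3},\qquad d=\frac{1-s}{\cosh\phi+\cosh\psi},\qquad t=d\phi\sinh\psi. \tag{4.1}$$

The proof below shows that $t$ increases from $0$ to $1-s$ as $\phi$ runs through $(0,\infty)$. We use the abbreviation

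$$L(x,y)=\log\frac{\cosh\frac12(x+y)}{\cosh\frac12(x-y)} .$$

**THEOREM 4.1.** *Let $\lambda_i=i/n$, assume (A3), and let $k/n\to t$.*

(i) *Let $\rho=1$ and $0<t<1$, and use (4.1) with $s$ replaced by $0$. Then*

$$\frac1n\log\frac{\|r_k\|}{\|r_0\|}\to d\phi\sinh\phi+t\,\bigl(L(\phi,\psi)-2\phi\bigr).$$

(ii) *Let $\rho>9$ and $0<t<1-s$, where $s=1/\rho$. Define $\eta>0$ by $\cosh\eta=\cosh\psi+s/d$, and put*

$$h(t)=L(\eta,\phi)-d\phi\sinh\eta+t\left(\log\frac{\sinh\frac12(\eta+\psi)}{\sinh\frac12(\eta-\psi)}-2\eta\right).$$

*Then $n^{-1}\log(\|r_k\|/\|r_0\|)\to h(t)$ as long as $h(t)>0$. The function $h$ increases from $0$ to a maximum and then decreases. The maximum is attained at the unique root $\phi$ of*

$$e^\psi+\frac{2+2\cosh\phi}{1-e^{-\psi}}=\rho, \tag{4.2}$$

*and it equals $L(\eta,\phi)-d\phi\sinh\eta$.*

*Proof.* Put $m=s+d\cosh\psi$, so that $1=m+d\cosh\phi$. Let $R(z)=\sqrt{(z-m)^2-d^2}$, with $R(z)\sim z$ at infinity, and define

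$$W(z)=\frac{R(z)}{z-s}\int_{m+d}^1\frac{(x-s)\,dx}{R(x)(x-z)}=R(z)\left(\int_{m+d}^1\frac{dx}{R(x)(x-z)}+\frac\phi{z-s}\right).$$

The residue at $s$ is $-t$. Since $\kappa=2\sinh\psi-\cosh\psi$, we have $W\sim-2t/z$ at infinity. Hence $U=\operatorname{Re}\int_{m-d}^zW$ has the form $V^\mu+tq+\ell$, where $\mu$ has mass $t$ and density $\operatorname{Im}W(x+i0)/\pi$ on $[m-d,1]$. We verify the constraint and (2.3), using

$$\cosh\psi=\tfrac13\bigl(\kappa+2\sqrt{\kappa^2+3}\bigr)\ge\max\bigl(\kappa,\ 1+\tfrac23\kappa\bigr).$$

At $x=m+d\cos\vartheta$, $0<\vartheta<\pi$, we have $U=0$ and

$$\operatorname{Im}W=2\arctan\bigl(\tanh\tfrac\phi2\,\cot\tfrac\vartheta2\bigr)+\frac{\phi\sin\vartheta}{\cos\vartheta+\cosh\psi}>0 .$$

The first term is at most $\pi-\vartheta$. The second is at most $\vartheta$, because $3\sin\vartheta\le\vartheta(2+\cos\vartheta)$ gives

$$\phi\,\frac{\sin\vartheta}\vartheta-\cos\vartheta\le\max\bigl(\phi-1,\ 1+\tfrac\phi3\bigr)\le\tfrac53+\tfrac{\phi^2}9\le\cosh\psi .$$

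So the density lies between $0$ and $1$.

At $x=m+d\cosh\zeta$, $0<\zeta<\phi$, the density is $1$ and

$$\operatorname{Re}W=-2\operatorname{artanh}\frac{\tanh(\zeta/2)}{\tanh(\phi/2)}+\frac{\phi\sinh\zeta}{\cosh\zeta+\cosh\psi}. \tag{4.3}$$

The first term is at most $-\zeta$. Put $\delta=\phi-\zeta$. Since $\cosh\psi\ge\kappa$, the second term is at most $\zeta$ provided that

$$(\zeta+\delta)^2\le\zeta\cosh\delta+(\zeta+\delta+\sinh\delta)\,\zeta\coth\zeta .$$

This follows from $\cosh\delta\ge\frac32\delta$, $\ \delta+\sinh\delta\ge\delta^2+\frac12\delta$, and $\zeta\coth\zeta\ge\max(1,\zeta)$. So $U\le0$ on $[m+d,1]$.

Finally, $W<0$ on $(s,m-d)$ and $W>0$ on $(-\infty,s)$. Thus, if $s=0$ or $U(0)>0$, then $U>0$ on $[0,m-d)$. In that case $U=U_t$, and (2.4) holds with $T=t$.

For $s=0$, uniqueness of $\mu_t$ shows that $\phi\mapsto t$ is one-to-one. Its limits at $0$ and $\infty$ are $0$ and $1$. As $t/(1-s)$ does not depend on $s$, the map is increasing for every $s$.

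Assertion (i) follows by the reflection $x\mapsto1-x$. The limit is $U(1)$ for $s=0$, which is found by integrating (4.3).

For (ii), note that at $x=m-d\cosh\zeta$ we have $W=-L(\zeta,\phi)+\phi\sinh\zeta/(\cosh\zeta-\cosh\psi)$. Integration, with a principal value at $s$, gives $U(0)=h(t)$. This tends to $0$ as $\phi\to0$.

Let $g$ be the Green function of $[m-d,m+d]$. The function $\partial U/\partial\phi$ is harmonic off that interval and $s$. It vanishes on the interval, and is bounded near its endpoints because $W$ is. Its singularities at $s$ and at infinity identify it as $t'(\phi)\,(g(\cdot,s)-2g(\cdot,\infty))$. At $z=0$ the last factor is

$$\log\frac{e^{\eta+\psi}-1}{e^\eta-e^\psi}-2\eta .$$

This is also the coefficient of $t$ in the definition of $h$. It has the sign of $e^\psi+1-2\cosh\eta$, which by (4.1) is the sign of $\rho$ minus the left side of (4.2).

That left side tends to $9$ as $\phi\to0$, and to infinity as $\phi\to\infty$. It is increasing, because $0<\psi'\le\kappa'/\kappa\le\tanh(\phi/2)$, and the fraction in (4.2) has logarithmic derivative $\tanh(\phi/2)-\psi'/(e^\psi-1)>0$. ■

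### 4.2. *Comparison with Published Experiments*

Vuik and Van der Vorst (1992, Tables 4 and 6) report results for their Problem P6, with $n=100$. Their scaling parameter is our $\rho/100$. Their matrix is nonsymmetric, and its second eigenvalue is close to the first. It does not satisfy our assumptions, so the comparison is only an illustration.

Table 1 lists the values given by Theorem 4.1(ii) for $n=100$, next to the reported ones. No parameter has been fitted.

**TABLE 1.** POSITION AND HEIGHT OF THE HUMP

| $\rho$ | Step, from (4.2) | Step, reported | $\log_{10}$ of growth, from $h$ | $\log_{10}$ of growth, reported |
|---|---|---|---|---|
| 10 | 33 | 32 | 1.3 | 1.3 |
| 11 | 44 | 42 | 3.4 | 3.3 |
| 13 | 55 | 53 | 7.9 | 7.7 |
| 15 | 60 | 59 | 12.3 | 12.0 |

For $\rho=1$, the curve of Theorem 4.1(i) reaches a reduction of $10^{-12}$ after 42 steps. The reported number is 40.

## 5. CONCLUSIONS

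We have determined the limiting convergence curve of EN for symmetric positive definite problems satisfying (A1)–(A3) and the scaling condition (2.4). On the exponential scale, $k$ steps of EN then have the same effect as $k$ Richardson steps followed by $k$ GMRES steps. For the eigenvalues $i/n$ this gives the curve for all $t<1$ when $\rho=1$, and the initial hump when $\rho>9$.

When (2.4) fails, the conclusion can fail too, as Example 1 shows. We have not determined the convergence curve in that case. Nonsymmetric matrices, variable scaling, and rounding errors are also not covered.
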